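# On the minimax estimation of the gradient lines of a density under a one-sided curvature bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a gradient line of a density on $\mathbb R^d$ can be estimated when the log-density is only assumed to be semiconcave, and bounded near the line. Up to logarithmic factors, the minimax rate is $n^{-1/(2d+3)}$, uniformly over a bounded time interval, and over all times if the line ends at a nondegenerate mode. For the shape of an initial arc along which the gradient stays away from zero, it is $n^{-1/(2d+2)}$ when $d\ge3$. One estimator, which needs only the semiconcavity constant, attains both rates. Both lower bounds hold for strongly log-concave densities.

**Keywords:** gradient lines, minimax lower bounds, log-concavity, mode estimation, mean-shift.

## 1. Introduction

In the clustering method of Fukunaga and Hostetler (1975), a point $x_0$ is assigned to the mode that it reaches by climbing the density $f$. Their mean-shift iteration is an empirical, discrete version of the flow
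$$x'(t)=\nabla\log f(x(t)),\qquad x(0)=x_0, \tag{1}$$
whose trace is the gradient line of $f$ issued from $x_0$.

Arias-Castro, Mason and Pelletier (2016) show that this line can be estimated uniformly in time from a sample of size $n$. They take $f$ of class $C^3$, with a Hessian at the terminal mode whose eigenvalues lie in $(-\overline\nu,-\underline\nu)$. Put $\delta=\underline\nu/(\underline\nu+\overline\nu)$. Their Theorem 2 says that a perturbation of size $\eta_0$ in the function and $\eta_1$ in its gradient, with second and third derivatives also under control, moves the line by at most
$$C\max\{\sqrt{\eta_0},\eta_1^\delta\}. \tag{2}$$
Their Theorem 3 deduces a rate of essentially $(\log n/n)^{2\delta/(d+6)}$ for the mean-shift algorithm.

This exponent tends to zero as $\overline\nu\to\infty$. Yet strong downward curvature pulls nearby flow lines together, and only upward curvature pushes them apart. We therefore ask for the best result that involves neither $\overline\nu$ nor third derivatives. We assume only an upper bound on the Hessian of $\log f$, in the sense of semiconcavity. This allows several modes, and it allows creases, such as those of a smooth function multiplied by a Laplace density.

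Our contribution is to answer this question up to logarithmic factors. In (2), the term $\sqrt{\eta_0}$ suffices by itself, and its exponent is then optimal. Combining it with an estimate of $\log f$ in the uniform norm cannot give a better rate than $n^{-1/(2d+4)}$. The minimax rate turns out to be $n^{-1/(2d+3)}$. For the shape of an arc on which the speed is bounded below, it is $n^{-1/(2d+2)}$ when $d\ge3$. The upper bounds come from an estimator built from the local averages of the mean-shift algorithm, computed over windows of all shapes.

Section 2 describes the setting and gives the stability result. Section 3 defines the estimator and states the minimax theorems. Section 4 contains the proofs.

## 2. Main results on flows

We write $B(x,r)$ for an open Euclidean ball, $|K|$ and $\rho_K$ for the volume and diameter of a set $K$, and $a_\pm=\max(\pm a,0)$. We take $x_0=0$ and work with the potential $V=-\log f$.

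Fix $\Lambda\ge0$. A function $V:\mathbb R^d\to(-\infty,\infty]$ is *$\Lambda$-semiconvex* if $V+\frac\Lambda2\|\cdot\|^2$ is convex and lower semicontinuous. When $V(y)<\infty$, the subdifferential $\partial V(y)$ is the set of $g$ such that
$$V(z)\ge V(y)+\langle g,z-y\rangle-\tfrac\Lambda2\|z-y\|^2,\qquad\forall z. \tag{3}$$
If $V$ is finite near $0$, there is a unique locally Lipschitz curve $(x(t):t\ge0)$ with $x(0)=0$ and $-x'(t)\in\partial V(x(t))$ for almost every $t$. It satisfies $\frac{d}{dt}V(x(t))=-\|x'(t)\|^2$ almost everywhere (Brézis, 1973, Ch. III). We call it the *flow line* of $V$. For smooth $V$ it solves (1).

We use the following conditions, where $M,r,\nu,b,T>0$ and $T_0\ge0$.

- **(A)** $V$ is $\Lambda$-semiconvex, and $|V|\le M$ on the tube $U=\bigcup_{t\ge0}B(x(t),r)$.
- **(B)** $V-\frac\nu2\|\cdot\|^2$ is convex on $B(x(t),r)$ for every $t\ge T_0$.
- **(C)** $\|x'(t)\|\ge b$ for almost every $t\le T+1$.

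Condition (B) expresses that the line ends at a nondegenerate mode. Condition (C) expresses that it has not come near a critical point by time $T+1$. The positive constants $c,C$, and the meaning of "$n$ large", depend only on $d$, $T$ and the parameters of the conditions in force.

**Theorem 1 (Stability of semiconvex flows)** *Let $V$ satisfy (A), let $\hat V$ be $\Lambda$-semiconvex, and put $\eta_0=\sup_U|\hat V-V|$. For every $T<\infty$ there is $C$ such that, when $\eta_0\le1/C$, the flow line $\hat x$ of $\hat V$ satisfies*
$$\sup_{t\le T}\|\hat x(t)-x(t)\|\le C\sqrt{\eta_0}.$$
*Under (B) one may take $T=\infty$. The exponent $1/2$ cannot be increased, even among $\nu$-strongly convex potentials.*

The argument behind this bound is the classical comparison of two variational inequalities; see Brézis (1973) and Ambrosio et al. (2008). Our statistical results need a refinement of it, in which $\hat V-V$ is allowed to be large on sufficiently small sets.

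## 3. The estimation of gradient lines of a density

Let $\mathcal F(\Lambda,M,r)$ be the class of densities $f$ for which some $V$ satisfying (A) has
$$f\le e^{-V}\ \text{ on }\mathbb R^d,\qquad f=e^{-V}\ \text{ on }U.$$
Every positive log-concave density belongs to such a class, with $\Lambda=0$. Every density covered by Theorem 3 of Arias-Castro et al. (2016) belongs to one too, and satisfies (B). To see this, take $V=-\log(\phi\circ f)$, where $\phi$ is smooth, $\phi(a)\ge\max\{a,f(0)/4\}$, and $\phi(a)=a$ for $a\ge f(0)/2$.

Let $X_1,\dots,X_n$ be an iid sample from $f$. A *window* is a nondegenerate simplex with vertices in $n^{-2}\mathbb Z^d\cap[-n,n]^d$. For a window $K$, let $N_K$ be the number of observations in $K$ and let $m_K$ be their average. Put $u=(4d(d+1)+2)\log n$. Call $K$ *active* if $N_K\ge100u$, and in that case set
$$v_K=\log\frac{n|K|}{N_K}+6\sqrt{\frac u{N_K}}+\frac\Lambda2\rho_K^2. \tag{4}$$
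Let $\hat V$ be the largest $\Lambda$-semiconvex function such that
$$\hat V(m_K)\le v_K\qquad\text{for every active }K. \tag{5}$$
Thus $\hat V+\frac\Lambda2\|\cdot\|^2$ is the lower convex envelope of finitely many points. Our estimator $\hat x$ is the flow line of $\hat V$. If $\hat V$ is not finite near $0$, we set $\hat x\equiv0$.

**Theorem 2 (The whole line)** *Let $d\ge1$ and $0<T<\infty$.*

*(i) For $n$ large and every $f\in\mathcal F(\Lambda,M,r)$, with probability at least $1-1/n$,*
$$\sup_{t\le T}\|\hat x(t)-x(t)\|\le C\Big(\frac{\log n}{n}\Big)^{1/(2d+3)}.$$
*Under (B) one may take $T=\infty$.*

*(ii) Fix $\nu,r>0$ and take $M$ large enough. For $n$ large and every estimator $\tilde x$, there is a $\nu$-strongly log-concave $f\in\mathcal F(0,M,r)$ under which, with probability at least $1/4$,*
$$\sup_{t\le T}\|\tilde x(t)-x(t)\|\ge c\,n^{-1/(2d+3)}.$$
*The same lower bound holds for estimating the mode of $f$.*

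The densities in (ii) can be taken $C^\infty$, with bounded derivatives whose size depends on $n$. Hence no version of Theorem 3 of Arias-Castro et al. (2016), for any algorithm, can have an exponent above $1/(2d+3)$ if it is to hold uniformly under (A) and (B).

For strongly log-concave $f$, the line converges to the mode. So $1/(2d+3)$ is also the minimax exponent for the mode of the strongly log-concave members of the class. When $d=1$, this agrees with the rate $n^{-1/5}$ of Balabdaoui et al. (2009). When $d\ge2$, it is slower than the rate $n^{-1/(d+4)}$ available under two bounded derivatives (Tsybakov, 1990). Kim and Samworth (2016) found a gap of a similar nature, for $d\ge3$, in the estimation of a log-concave density in Hellinger distance. Like theirs, our first construction cuts caps off a convex set.

Part (i) cannot be obtained from Theorem 1. The normalized potentials built from $\|x\|$ and $\max\{\|x\|,\epsilon\}$ differ by about $\epsilon$ at the origin, and they cannot be told apart when $n\epsilon^{d+2}$ is small. So $\sqrt{\eta_0}$ is at best of order $n^{-1/(2d+4)}$.

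We next consider an arc that stays away from the mode, and disregard its parametrization. With $d_H$ the Hausdorff distance, define
$$H_T(\tilde x,x)=\inf_{T'\ge0}d_H\big(\tilde x([0,T']),\,x([0,T])\big).$$

**Theorem 3 (An arc away from the mode)** *Let $0<T<\infty$.*

*(i) Let $d\ge2$. For $n$ large and every $f\in\mathcal F(\Lambda,M,r)$ satisfying (C), with probability at least $1-1/n$,*
$$H_T(\hat x,x)\le C\Big(\frac{\log n}n\Big)^{1/(2d+2)}.$$

*(ii) Let $d\ge3$. Fix $\nu,r>0$, and take $M$ large enough and $b$ small enough. For $n$ large and every estimator $\tilde x$, there is a $\nu$-strongly log-concave $f\in\mathcal F(0,M,r)$ satisfying (C) under which, with probability at least $1/4$,*
$$H_T(\tilde x,x)\ge c\,n^{-1/(2d+2)}(\log n)^{-3}.$$

The closest results on bounded time intervals concern smooth models. Koltchinskii et al. (2007) prove a limit theorem for the integral curves of a noisy vector field. Arias-Castro and Qiao (2026) prove one for the gradient lines of a kernel density estimate, under at least three bounded derivatives. In those works the noise averages out along the curve. In the construction behind (ii), the line responds nonlinearly to many small perturbations of a crease, and averaging cannot recover their total effect.

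The proof of (ii) uses the moment-matching method of Lepski et al. (1999), in a Poisson model as in Wu and Yang (2016). The idea of bounding a shape-constrained function from one side over many windows goes back to Hengartner and Stark (1995) and Dümbgen (2003) in dimension one. We do not determine the logarithmic factors, nor whether Theorem 3(i) is sharp for $d=2$.

## 4. Proofs

Section 4.1 gathers the auxiliary results. Theorems 1 and 2 are proved in Sections 4.2 and 4.3, and the two parts of Theorem 3 in Sections 4.4 and 4.5.

### 4.1 Preliminary results

Let $V$ satisfy (A), and write $B_t=B(x(t),r/5)$. Let $\hat V$ be any $\Lambda$-semiconvex function that is finite near $0$ and satisfies $\hat V\ge V$ on $U$. Given $y\in U$ and $\hat g\in\partial\hat V(y)$, define
$$q(z)=\hat V(y)+\langle\hat g,z-y\rangle-\tfrac\Lambda2\|z-y\|^2,\qquad\psi=q-V. \tag{6}$$
Then $q\le\hat V$, the function $\psi$ is concave, and $\psi(y)\ge0$. For $z\in U$ and $g\in\partial V(z)$, (3) and (6) give
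$$\langle y-z,\,g-\hat g\rangle\le\psi(z)-\psi(y)+\Lambda\|y-z\|^2\le\psi(z)+\Lambda\|y-z\|^2. \tag{7}$$

The first lemma shows that $\psi$ only has to be controlled away from $y$.

**Lemma 1** *Suppose that $\psi(z)\le A\tau^2$ whenever $t\ge0$, $y,z\in B_t$, $\hat g\in\partial\hat V(y)$ and $\|z-y\|\ge2\tau$. Then there is $C$, depending also on $A$, such that $\sup_{t\le T}\|\hat x(t)-x(t)\|\le C\tau$ when $0<\tau\le1/C$. Under (B) one may take $T=\infty$.*

**Proof** Put $D=\|\hat x-x\|$, $y=\hat x(t)$, $\hat g=-\hat x'(t)$ and $g=-x'(t)$. We argue up to the first time that $D=r/5$. The resulting bounds show that this time is not reached when $\tau$ is small.

**Bound for small $t$.** By (7), $\frac12(D^2)'\le A\tau^2+\Lambda D^2$ at almost every $t$ with $D\ge2\tau$. Gronwall's lemma, applied to $\max(D^2,4\tau^2)$, gives
$$D(t)^2\le(4+2At)e^{2\Lambda t}\tau^2 .$$

**Bound for large $t$.** Assume (B) and let $t\ge T_0$. Put $\alpha=\nu/(\nu+2\Lambda)$ and $z=y+\alpha(x(t)-y)$. Since $\hat V(y)\ge V(y)$ and $V$ is convex on $B_t$,
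$$\alpha\langle\hat g,x(t)-y\rangle=\psi(z)+V(z)-\hat V(y)+\tfrac\Lambda2\alpha^2D^2\le\psi(z)+\alpha\big(V(x(t))-V(y)\big)+\tfrac\Lambda2\alpha^2D^2 .$$
Strong convexity gives $\langle g,y-x(t)\rangle\le V(y)-V(x(t))-\frac\nu2D^2$. As $\Lambda\alpha\le\nu/2$, we get
$$\tfrac12(D^2)'\le\psi(z)/\alpha-\tfrac\nu4D^2 .$$
The right side is negative once $D\ge C\tau$, because $\|z-y\|=\alpha D$. Hence $D(t)\le\max\{D(T_0),C\tau\}$. ∎

**Lemma 2** *For $n$ large, every convex body $S\subset[-n,n]^d$ that contains a ball of radius $1/n$ contains a window of volume at least $c|S|$.*

**Proof** By John's theorem, $S$ contains an ellipsoid $E$ whose dilation by $d$ about its center contains $S$. So $|E|\ge d^{-d}|S|$, and the semi-axes of $E$ are at least $1/(dn)$. In affine coordinates where $E$ is the unit ball, take a regular simplex inscribed in the sphere of radius $1/2$. Rounding its vertices to the grid moves them by $O(1/n)$ in these coordinates. ∎

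The next lemma contains all the probability needed for the upper bounds. For $k=0,1,2$, put
$$\tau_k=\Big(\frac{\log n}{n}\Big)^{1/(2d+4-k)} .$$

**Lemma 3** *Let $f\in\mathcal F(\Lambda,M,r)$, let $\hat V$ be given by (5), and let $n$ be large. There are a constant $L$ and an event of probability at least $1-1/n$ on which the following hold.*

*(a) $\hat V\ge V$.*

*(b) $V$ and $\hat V$ are finite and $L$-Lipschitz on each ball $B(x(t),r/4)$.*

*(c) Let $A\ge1$ be a constant and $k\le\min(2,d)$. Let $y\in B_t$ and $\hat g\in\partial\hat V(y)$. If $\Sigma\subset B_t$ is a $k$-dimensional simplex with diameter at most $A\tau_k$ and $k$-volume at least $\tau_k^k/A$, then $\min_\Sigma\psi\le C_A\tau_k^2$. For $k=0$, $\Sigma$ is any point of $B_t$.*

**Proof** The tube $U$ has volume at most $e^M$. So the line is covered by a bounded number of balls of radius $2r$. Being connected, it has bounded diameter, and $U\subset[-n,n]^d$ for $n$ large.

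For a window $K$, let $p_K=\int_Kf$. Windows with $p_K=0$ are almost surely empty. For the others, put $\mu_K=\mathbb E[X_1\mid X_1\in K]$ and consider the inequalities
$$\big|\sqrt{N_K}-\sqrt{np_K}\big|\le2\sqrt u,\qquad\sum_{X_i\in K}\log\frac{p_K}{|K|f(X_i)}\le u,\qquad N_K\|m_K-\mu_K\|^2\le d\rho_K^2u . \tag{8}$$

The first follows from Bernstein's bound $|N_K-np_K|\le\sqrt{2np_Ku}+u$, which fails with probability at most $2e^{-u}$. The second fails with probability at most $e^{-u}$, because the exponential of its left side has expectation at most $1$. The third fails with probability at most $2de^{-u}$, by Hoeffding's inequality applied to each coordinate given $N_K$.

There are at most $n^{4d(d+1)}$ windows, so (8) holds for all of them with probability at least $1-1/n$. We work on this event. For active $K$, the first inequality gives
$$\Big|\log\frac{np_K}{N_K}\Big|\le5\sqrt{u/N_K}. \tag{9}$$

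(a) Let $K$ be active. By Jensen's inequality, the bound $V\le-\log f$, (8) and (9),
$$V(m_K)\le\frac1{N_K}\sum_{X_i\in K}V(X_i)+\frac\Lambda2\rho_K^2\le\log\frac{|K|}{p_K}+\frac u{N_K}+\frac\Lambda2\rho_K^2\le v_K .$$
So $V$ satisfies the constraints (5), and $\hat V\ge V$.

(b) Place finitely many small balls of a fixed radius inside $B(x(t),r)$, in such a way that any choice of one point from each has a convex hull containing $B(x(t),r/2)$. By Lemma 2, each small ball contains a window of volume at least $c$. By (8) and (9), this window is active and has $v_K\le C$. Hence $-M\le V\le\hat V\le C$ on $B(x(t),r/2)$. A bounded semiconvex function on a ball is Lipschitz on the concentric ball of half the radius, with a constant depending only on the bound, the radius and $\Lambda$.

(c) Write $\tau=\tau_k$, and let $S$ be the closed $\tau^2$-neighborhood of $\Sigma$. Then $S\subset B(x(t),r/4)$ and
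$$|S|\ge c\,\tau^k\tau^{2(d-k)}=c\,\tau^{-4}\frac{\log n}n .$$
Lemma 2 gives a window $K\subset S$ with $\rho_K\le C\tau$ and $np_K\ge c\tau^{-4}u$. By (8), $K$ is active and $\sqrt{u/N_K}\le C\tau^2$. Therefore
$$q(m_K)\le\hat V(m_K)\le v_K\le\log\frac{|K|}{p_K}+C\tau^2 . \tag{10}$$

Let $c_K$ be the centroid of $K$, and put
$$J=\frac1{|K|}\int_KV-\log\frac{|K|}{p_K}.$$
This is the Kullback–Leibler divergence of the uniform law on $K$ with respect to the law of $X_1$ given $X_1\in K$. Pinsker's inequality gives $\|c_K-\mu_K\|\le\rho_K\sqrt{J/2}$. With (8), this yields $\|c_K-m_K\|\le C\tau\sqrt J+C\tau^3$.

The function $q$ is concave, and it is $C$-Lipschitz on $S$ since $\|\hat g\|\le L$. Using (10),
$$\frac1{|K|}\int_K\psi\le q(c_K)-\frac1{|K|}\int_KV\le C\tau\sqrt J-J+C\tau^2\le C\tau^2 .$$
Finally, $\psi$ is $C$-Lipschitz on $S$, and every point of $K$ is within $\tau^2$ of $\Sigma$. ∎

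### 4.2 Proof of Theorem 1

Adding $\eta_0$ to $\hat V$ does not change $\hat x$. After this change, $\hat V\ge V$ and $\psi\le\hat V-V\le2\eta_0$ on $U$. Lemma 1 applies with $A=2$ and any small positive $\tau\ge\sqrt{\eta_0}$, which gives the bound.

For sharpness, write points as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$. For small $\ell>0$, let
$$V_\pm(s,y)=\tfrac\nu2\big(s^2+\|y\|^2\big)+\max\big\{s^2+\|y\|,\ \ell^2\mp\ell s\big\}. \tag{11}$$
These functions are $\nu$-strongly convex. They agree outside
$$R=\{|s|\le2\ell,\ \|y\|\le3\ell^2\},$$
and $|V_+-V_-|\le4\ell^2$ everywhere. Their flow lines stay in a fixed bounded set, so (A) holds with $M$ independent of $\ell$.

Near the segment $\{|s|\le\ell/2,\ y=0\}$, the second term in the maximum is the larger one. The flow lines therefore satisfy
$$x_\pm(t)=\pm\big(\ell(1-e^{-\nu t})/\nu,\ 0\big),\qquad t\le1/2. \tag{12}$$
At time $\min(T,1/2)$ they are at least $c\ell\ge c\sqrt{\eta_0}/2$ apart. ∎

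### 4.3 Proof of Theorem 2

**Upper bound.** We work on the event of Lemma 3. Let $y,z\in B_t$ satisfy $\|z-y\|\ge2\tau_1$, and suppose that $\psi(z)>0$. Let $\Sigma$ be the segment of length $\tau_1$ that starts at $z$ and points toward $y$. Since $\psi$ is concave and $\psi(y)\ge0$, we have $\psi\ge\psi(z)/2$ on $\Sigma$. Lemma 3(c) with $k=1$ gives $\psi(z)\le C\tau_1^2$. Lemma 1 now applies with $\tau=\tau_1$.

**Lower bound.** Let $f_\pm=e^{-V_\pm}/Z$, with $V_\pm$ as in (11). By symmetry the two normalizing constants are equal, and they are bounded above and below uniformly in small $\ell$. So $f_\pm\in\mathcal F(0,M,r)$ for $M$ large. Moreover,
$$\mathrm{KL}(f_+,f_-)\le\int_R(f_+-f_-)(V_--V_+)\le C\ell^4|R|\le C\ell^{2d+3}.$$

Take $\ell=c\,n^{-1/(2d+3)}$ with $c$ small. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Every test between them then errs with probability at least $1/4$ under one of the two.

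By (12), the two lines are at least $c\ell$ apart at time $\min(T,1/2)$. The two modes are $\pm(\ell\min\{1/\nu,(\sqrt5-1)/2\},0)$, and are also at least $c\ell$ apart. Both lower bounds follow by considering the test that selects the nearer candidate.

To obtain smooth examples, note that $V_\pm$ is a quadratic plus a Lipschitz function. Mollifying the Lipschitz part preserves $\nu$-strong convexity and changes $V_\pm$ uniformly by as little as we please. By Theorem 1, it changes the lines and the modes by as little as we please too. ∎

### 4.4 Proof of Theorem 3(i)

The proof of Theorem 2 used a segment joining the two lines. Here the direction of motion supplies a second dimension, so that Lemma 3(c) can be used with $k=2$. We work on the event of Lemma 3 and write $\tau=\tau_2$.

For $s<t\le T+1$, (C) gives $V(x(s))-V(x(t))\ge b^2(t-s)$. Together with Lemma 3(b), this implies
$$c|t-s|\le\|x(t)-x(s)\|\le L|t-s|,\qquad s,t\le T+1. \tag{13}$$
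By Theorem 2, $\hat x(t)\in B_t$ for $t\le T+1$. Then (7), Lemma 3(c) with $k=0$, and Gronwall's lemma give
$$\|\hat x(t)-x(t)\|^2\le C\tau_0^2\,t,\qquad t\le T+1. \tag{14}$$

For $t\le T+1/2$, define
$$Q(t,\sigma)=\frac1\tau\int_\sigma^{\sigma+\tau}\|\hat x(t)-x(s)\|^2ds,\qquad E(t)=\min_{0\le\sigma\le T+3/4}Q(t,\sigma).$$
The function $E$ is Lipschitz, and $E(t)\le Q(t,t)\le C(\tau_0^2t+\tau^2)$. By (13) and (14), every minimizer satisfies $|\sigma-t|\le C_0\tau_0$ for a constant $C_0$. Since $\tau_0^3\le\tau^2$, we already have $E(t)\le C\tau^2$ for $t\le2C_0\tau_0$.

Now take $t>2C_0\tau_0$ at which $E$ and $\hat x$ are differentiable and $\hat g=-\hat x'(t)$ belongs to $\partial\hat V(y)$, where $y=\hat x(t)$. Let $\sigma$ be a minimizer. It is interior, so $\partial_\sigma Q(t,\sigma)=0$, that is,
$$\|y-x(\sigma+\tau)\|=\|y-x(\sigma)\|. \tag{15}$$
Write $\operatorname{av}$ for the average over $s\in[\sigma,\sigma+\tau]$. All the points $x(s)$ involved lie in $B_t$. Put $\bar x=\operatorname{av}x(s)$ and $\Delta=\operatorname{av}\psi(x(s))$. Since $Q(\cdot,\sigma)-E$ is minimal at $t$, we have $E'(t)=\partial_tQ=\partial_tQ+\partial_\sigma Q$. By (7),
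$$E'(t)=2\operatorname{av}\langle y-x(s),-x'(s)-\hat g\rangle\le2\Delta+2\Lambda E(t). \tag{16}$$

**Claim.** *There is a constant $C_1$ such that $\Delta\le C\tau^2$ whenever $E(t)\ge C_1\tau^2$.*

We may assume that $\Delta>0$. Let $e$ be the unit vector along $x(\sigma+\tau)-x(\sigma)$, and put
$$h(s)=\frac{\langle x(s)-\bar x,e\rangle}{L\tau}.$$
This function has average zero, is bounded by $1$ in absolute value, and is $1/\tau$-Lipschitz. By (13), $h(\sigma+\tau)-h(\sigma)\ge c$. Hence $\operatorname{av}h^2\ge c_1$ for a constant $c_1>0$.

Choose the sign so that $\pm\operatorname{av}[h(s)\psi(x(s))]\ge0$, and let $x^\dagger=\operatorname{av}[(1\pm h(s))x(s)]$. Jensen's inequality gives $\psi(\bar x)\ge\Delta$ and $\psi(x^\dagger)\ge\Delta$. Also,
$$\|x^\dagger-\bar x\|\le L\tau,\qquad|\langle x^\dagger-\bar x,e\rangle|=L\tau\operatorname{av}h^2\ge c_1L\tau .$$

By (15), $|\langle y-\bar x,e\rangle|\le L\tau$. We also have $\|y-\bar x\|^2\ge E(t)-L^2\tau^2$. So if $C_1$ is large, then $\|y-\bar x\|\ge2\tau$, and the unit vector $\omega$ along $y-\bar x$ satisfies $|\langle\omega,e\rangle|\le c_1/2$. The component of $x^\dagger-\bar x$ orthogonal to $\omega$ then has length at least $c_1L\tau/2$.

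The triangle with vertices $\bar x$, $x^\dagger$ and $\bar x+\tau\omega$ thus has area at least $c\tau^2$ and diameter at most $C\tau$, and it lies in $B_t$. By concavity and $\psi(y)\ge0$, we have $\psi\ge\Delta/2$ on it. Lemma 3(c) with $k=2$ proves the claim.

The claim, (16) and Gronwall's lemma give $E\le C\tau^2$ on $[0,T+1/2]$. So, for a constant $C_2$, each $\hat x(t)$ with $t\le T+1/2$ is within $C_2\tau$ of some $x(s)$ with $|s-t|\le C\tau_0$.

Let $T'\le T+1/2$ be the first time at which $\hat x$ is within $C_2\tau$ of $x([T,T+1])$. Then all of $\hat x([0,T'])$ is within $C_2\tau$ of $x([0,T])$.

Conversely, fix $s\le T$. Consider the times $t\le T'$ at which $\hat x(t)$ is within $C_2\tau$ of $x([0,s])$, and those at which it is within $C_2\tau$ of $x([s,T+1])$. These two closed sets cover $[0,T']$ and contain $0$ and $T'$ respectively, so they share a point $t$. The corresponding times $s_-\le s\le s_+$ satisfy $s_+-s_-\le C\tau$ by (13). Hence $\|\hat x(t)-x(s)\|\le C\tau$. ∎

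### 4.5 Proof of Theorem 3(ii)

Write points as $(s,w,y,z)\in\mathbb R^3\times\mathbb R^{d-3}$, and put
$$\ell=n^{-1/(2d+2)},\qquad\epsilon=\ell^2,\qquad N=\lceil1/\ell\rceil,\qquad\mu=1+\nu .$$
Let $\varphi(a)=a^2/2$ on $[0,2]$ and $\varphi(a)=2a-2$ for $a\ge2$. Fix three smooth functions:

- $\chi$, not identically zero, with values in $[0,1]$ and support in $(0,1)$;
- $\zeta$, with values in $[0,2]$ and support in $(-1,1)$, such that $\zeta(a)=\sqrt{1+a}$ for $|a|\le1/2$;
- $\xi$, with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$.

For a small constant $\kappa\in(0,1/4]$ and $\theta\in[-1,1]^N$, define
$$\begin{aligned}
V_0&=\tfrac\mu2\big((s-1)^2+w^2+y^2+\|z\|^2\big)+\epsilon\,\varphi\big(\|(y,z)\|/\epsilon\big)+y_-,\\
G_i&=\kappa\,y\;\chi(s/\ell-i)\,\zeta(w/\ell)\,\xi\big(\|(y,z)\|/\epsilon\big),\qquad0\le i<N,\\
V_\theta&=V_0-\sum_i\theta_iG_i,\qquad f_\theta=e^{-V_\theta}/Z_\theta .
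\end{aligned}$$
The normalizing constants $Z_\theta$ are bounded above and below. The line will run along the $s$-axis. In cell $i$ it is pushed to $y>0$ if $\theta_i>0$, and is held at $y=0$ by the kink $y_-$ otherwise. Only in the first case does it receive a push in the direction $w$.

**Claim.** *For $\kappa$ small, $V_\theta$ is $\nu$-strongly convex.*

It suffices to prove that $\frac12(s^2+w^2)+\epsilon\varphi(\|(y,z)\|/\epsilon)-\sum_i\theta_iG_i$ is convex. Divide this function by $\epsilon$ and use the variables $(s/\ell,w/\ell,y/\epsilon,z/\epsilon)$. Where $\|(y,z)\|<2\epsilon$, its Hessian is $I+O(\kappa)$. Where $\|(y,z)\|>3\epsilon/2$, the $G_i$ vanish. The function is therefore locally convex everywhere, and so it is convex.

**Claim.** *The flow line $x_\theta=(s,w,y,z)$ satisfies $s(t)=1-e^{-\mu t}+O(\ell)$ and $w'=O(\ell)$, and*
$$w(T)=\ell\sum_i\beta_i(\theta_i)_+^2+O(\ell^2), \tag{17}$$
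*uniformly in $\theta$. The $\beta_i$ do not depend on $\theta$, and satisfy $0\le\beta_i\le C\ell$ and $\sum_i\beta_i\ge c$.*

By symmetry and uniqueness, $z\equiv0$. Put
$$\Theta(s)=\kappa\sum_i\theta_i\chi(s/\ell-i),\qquad p=\Theta(s)\zeta(w/\ell),\qquad\lambda=\mu+1/\epsilon .$$
As long as $|y|<\epsilon$, the flow equations are
$$s'=\mu(1-s)+y\,\Theta'(s)\zeta(w/\ell),\qquad w'=-\mu w+\frac y\ell\,\Theta(s)\zeta'(w/\ell),\qquad y'\in p-\lambda y-\partial(y_-).$$
The terms containing $y$ in the first two equations are at most $C\kappa\ell$ in absolute value. This gives the stated bounds on $s$ and $w'$. It also gives $|p'|\le C/\ell$, and $|w|\le\ell/2$ for $\kappa$ small.

Since $|p|\le1/2$, the point $y^\circ=p_+/\lambda$ satisfies $0\in p-\lambda y^\circ-\partial(y^\circ_-)$. By monotonicity of the subdifferential,
$$\frac d{dt}|y-y^\circ|\le-\lambda|y-y^\circ|+\frac{C}{\ell\lambda}.$$
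Both $y$ and $y^\circ$ start at $0$, so $|y-y^\circ|\le C/(\ell\lambda^2)$. Thus $y=\epsilon p_++O(\ell^3)$. In particular $|y|$ never reaches $\epsilon$, and the above holds for all $t$.

Because $\zeta\zeta'=1/2$ on $[-1/2,1/2]$, the second equation becomes
$$w'=-\mu w+\tfrac\ell2\,\Theta(s)_+^2+O(\ell^2).$$
On $[0,T]$ we have $e^{\mu t}dt=(1+O(\ell))\,ds/(\mu(1-s)^2)$. Integrating,
$$w(T)=\frac{\ell e^{-\mu T}}{2\mu}\int_0^{1-e^{-\mu T}}\frac{\Theta(s)_+^2}{(1-s)^2}\,ds+O(\ell^2).$$
The bumps have disjoint supports, so this is (17), and the claim is proved.

The lines stay in a fixed bounded set, and $s'\ge\mu e^{-\mu(T+1)}/2$ on $[0,T+1]$. So each $f_\theta$ belongs to $\mathcal F(0,M,r)$ and satisfies (C), for $M$ large and $b$ small.

**Two priors.** Let $m$ be the smallest odd integer above $\log_2n$. Let $\pi_\pm$ be the law of $\cos\vartheta$, where $\vartheta$ has density $(1\pm\cos m\vartheta)/\pi$ on $[0,\pi]$. By orthogonality, $\pi_+$ and $\pi_-$ have the same moments of all orders below $m$. On the other hand,
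$$\Big|\int a_+^2\,d(\pi_+-\pi_-)(a)\Big|=\frac2\pi\Big|\int_0^{\pi/2}\cos^2\vartheta\,\cos m\vartheta\,d\vartheta\Big|=\frac4{\pi m(m^2-4)} .$$

Draw the $\theta_i$ independently from $\pi_\pm$, and let $j_\pm$ be the mean of the leading term in (17). Then $\gamma=|j_+-j_-|$ is of order $\ell(\log n)^{-3}$, while that term has standard deviation $O(\ell^{3/2})$. By Chebyshev's inequality, the set
$$\mathcal G_\pm=\{\theta:|w_\theta(T)-j_\pm|\le\gamma/4\}$$
has probability $1-o(1)$ under $\pi_\pm^{\otimes N}$.

**Claim.** *No curve $\tilde x$ satisfies both $H_T(\tilde x,x_\theta)<\gamma/10$ and $H_T(\tilde x,x_{\theta'})<\gamma/10$ with $\theta\in\mathcal G_+$ and $\theta'\in\mathcal G_-$.*

Suppose that one does. Initial arcs of $\tilde x$ are nested, so one of the two true arcs lies within $\gamma/5$ of the other. Say $\|x_\theta(T)-x_{\theta'}(t)\|\le\gamma/5$ for some $t\le T$. Comparing first coordinates gives $T-t=O(\ell)$. Since $w'=O(\ell)$, it follows that $|w_\theta(T)-w_{\theta'}(T)|\le\gamma/5+O(\ell^2)$. For $n$ large, this contradicts $|w_\theta(T)-w_{\theta'}(T)|\ge\gamma/2$.

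Now fix a constant $C_3$ with $C_3Z_\theta\ge2$ for all $\theta$, and consider a Poisson process of intensity $C_3ne^{-V_\theta}$. Let $\mathbb Q_\pm$ be its law when $\theta$ is drawn from $\pi_\pm^{\otimes N}$.

**Claim.** *The total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ tends to zero.*

Under either law, the restrictions of the process to the supports of the $G_i$ are independent. The rest of the process is independent of them and has the same law in both cases. It is therefore enough to bound the distance in one cell and to sum over cells.

In cell $i$, let $\mathcal L_a$ be the likelihood ratio of $\theta_i=a$ with respect to $\theta_i=0$. The exponential formula for Poisson processes gives
$$F(a,a'):=\mathbb E_0[\mathcal L_a\mathcal L_{a'}]=\exp\Big(C_3n\int(e^{aG_i}-1)(e^{a'G_i}-1)e^{-V_0}\Big).$$
We have $|G_i|\le C\epsilon$, the support of $G_i$ has volume at most $C\ell^2\epsilon^{d-2}$, and $n\ell^2\epsilon^d=1$. So $F$ extends to an entire function that is bounded by $C$ for complex $|a|,|a'|\le2$. By Cauchy's estimates, the coefficient of $a^ja'^k$ in $F$ is at most $C2^{-j-k}$ in modulus.

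The terms with $j<m$ or $k<m$ integrate to zero against $(\pi_+-\pi_-)^{\otimes2}$. Hence
$$\mathbb E_0\Big[\Big(\int\mathcal L_a\,d(\pi_+-\pi_-)(a)\Big)^2\Big]=\iint F\,d(\pi_+-\pi_-)^{\otimes2}\le C4^{-m}.$$
The distance in one cell is thus at most $C2^{-m}\le C/n$. Since $N/n\to0$, the claim follows.

To conclude, suppose that an estimator satisfies $H_T(\tilde x,x_\theta)<\gamma/10$ with probability above $3/4$ under every $f_\theta$. The Poisson process has at least $n$ points with probability $1-o(1)$, uniformly in $\theta$. In that case, $n$ of its points chosen at random form an iid sample from $f_\theta$, and we apply the estimator to them.

Let $\mathcal A_\pm$ be the event that the output satisfies $H_T(\tilde x,x_\theta)<\gamma/10$ for some $\theta\in\mathcal G_\pm$. These two events are disjoint, and $\mathbb Q_\pm(\mathcal A_\pm)\ge3/4-o(1)$. This contradicts the last claim when $n$ is large. Since $\gamma\ge c\,n^{-1/(2d+2)}(\log n)^{-3}$, the theorem follows. ∎
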